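# Sharp Recovery Bounds for Fisher-Informed Surrogates in Nonlinear, Nonconvex Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2026) bound the distance between maximum-likelihood estimates computed with a simulator and with a neural surrogate, using the surrogate's forward error and its derivative error on an $r$-dimensional Fisher subspace. Their theorem requires affine maps, and its nonlinear extension requires strong convexity. We remove both requirements. For every simulator that is bi-Lipschitz on the subspace, and at every Gaussian noise level, the expected distance between the estimates is linear in the two errors. With $n$ observations, bounded condition number and no truncation misfit, it is at most a constant times

$$\sigma^{-1}\Big(r^{3/4}\varepsilon+r\eta\sqrt{\min\{n,\ r\log(1/\eta)\}}\Big).$$

Here $\sigma$ is the weakest retained sensitivity, $\varepsilon$ is the forward error at the truth, and $\eta$ is the relative derivative error. Smooth examples show that this rate is optimal for small errors, including the exponent $3/4$ and the logarithm. We also treat inexact inversion in the full parameter space, and give a fixed-data bound that contains the affine bounds as special cases.

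## 1 Introduction

A surrogate used for inversion should return nearly the same estimate as the simulator it replaces. Theorem 1 of Park et al. (2026) quantifies this for Fisher-informed neural operators. If both observed maps are affine, their maximum-likelihood estimates (MLEs) on the leading Fisher subspace differ by at most

$$\frac{\varepsilon_{\rm forward}}{\delta_r}+\frac{\varepsilon_{\rm Fisher}\,\varepsilon_{\rm sim}}{\delta_r^2},\qquad \delta_r=\sqrt{\lambda_r}-\varepsilon_{\rm Fisher}>0.\tag{1}$$

Here $\lambda_r$ is the smallest retained Fisher eigenvalue, $\varepsilon_{\rm Fisher}$ is the retained Jacobian error, and $\varepsilon_{\rm sim}$ is the simulator's residual norm.

Neural operators and most PDE parameter-to-observation maps are nonlinear. Existing nonlinear versions of (1) convert gradient error into parameter error through strong convexity (Park et al., 2026, Appendix M; Yao et al., 2026). A nonsingular Fisher matrix does not supply this property. The likelihood can have distant, nearly tied optima, and an arbitrarily small model error can reverse their order. In addition, $\varepsilon_{\rm sim}$ is of order $\sqrt n$ when $n\gg r$, so (1) carries a factor that grows with the number of sensors.

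We show that the observation noise already present in the model makes near ties rare enough for a linear bound to hold in expectation, and we determine the resulting rate.

**Contributions.**

- We prove a global recovery theorem for nonlinear simulators and surrogates (Theorem 1). It assumes no convexity, second derivatives or small noise. Its restricted bound is uniform in the number of observations.
- We prove a matching lower bound, jointly in the rank, the number of observations and both surrogate errors (Theorem 2).
- We give a nonlinear fixed-data inequality that implies (1) and its full-space extension (Proposition 2).

## 2 Preliminaries

### 2.1 Observation model and restricted maximum likelihood

Let $\mathcal G=\Sigma_{\rm obs}^{-1/2}\mathcal R\mathcal F$ be the simulator $\mathcal F$ followed by observation and noise whitening. Define $\mathcal G_{\rm nn}$ in the same way from the surrogate. The whitened data are

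$$y=\mathcal G(a^\star)+\xi,\qquad \xi\sim\mathcal N(0,I_n).$$

Fix a reference $a_{\rm ref}$ and a matrix $V$ with $r$ orthonormal columns, such as a Fisher basis. These and the surrogate do not depend on $\xi$. Write $a^\star=a_{\rm ref}+Vz^\star+q^\star$ with $V^\top q^\star=0$. On a closed set $K\subseteq\mathbb R^r$ containing $z^\star$, define

$$G(z)=\mathcal G(a_{\rm ref}+Vz),\qquad G_{\rm nn}(z)=\mathcal G_{\rm nn}(a_{\rm ref}+Vz),\qquad \mathcal L(z)=\tfrac12\|G(z)-y\|^2.$$

The restricted MLEs $\hat z$ and $\hat z_{\rm nn}$ minimize $\|G-y\|$ and $\|G_{\rm nn}-y\|$ over $K$. The corresponding parameters are $\hat a$ and $\hat a_{\rm nn}$. Norms are Euclidean, and $C,c>0$ denote universal constants that may change between occurrences.

### 2.2 Sensitivity and error metrics

Our only assumption on the simulator is that, for some $\sigma>0$ and $\kappa\ge1$,

$$\sigma\|z-z'\|\le\|G(z)-G(z')\|\le\kappa\sigma\|z-z'\|\qquad(z,z'\in K).\tag{2}$$

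For an affine map on its leading Fisher subspace, (2) is the condition $\lambda_r>0$, with $\sigma=\sqrt{\lambda_r}$. It also holds on compact $K$ if $G$ is injective and $C^1$ with nonsingular restricted Fisher matrix.

For $f:K\to\mathbb R^n$, put

$$[f]=\sup_{z\ne z'}\frac{\|f(z)-f(z')\|}{\|G(z)-G(z')\|}.$$

The forward error $\varepsilon$ and the relative derivative error $\eta>0$ are numbers satisfying

$$\|G_{\rm nn}(z^\star)-G(z^\star)\|\le\varepsilon,\qquad [G_{\rm nn}-G]\le\eta.\tag{3}$$

For $C^1$ maps on convex $K$, one may take $\eta=\sigma^{-1}\sup_K\|DG_{\rm nn}-DG\|_{\rm op}$. In the affine case this is $\varepsilon_{\rm Fisher}/\sqrt{\lambda_r}$.

Finally, define the truncation misfit and two effective dimensions:

$$b=\|G(z^\star)-\mathcal G(a^\star)\|,\qquad \Lambda_\eta=b^2+\min\{n,\ r\log(3\kappa/\eta)\},\qquad \Lambda=\Lambda_1\ge1.$$

## 3 Theory: recovery without curvature assumptions

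Section 3.1 bounds how far a nearly optimal point can lie from the simulator MLE. Section 3.2 applies this to surrogates, and Section 3.3 shows that the rate is optimal. Section 3.4 returns to fixed data. Assumption (2) holds throughout.

### 3.1 Inverse-space stability

**Proposition 1 (Average stability of near ties).** *Fix $v\in\mathbb R^n$ with $\|v\|\le1$, a number $\omega\ge0$, and $\alpha>0$ with $\alpha\ge\Lambda^{-1/4}\|v\|$. Let $\tilde z\in K$ be a measurable function of the data, let $\Delta=G(\tilde z)-G(\hat z)$, and let $\mathcal A$ be the event*

$$\mathcal L(\tilde z)-\mathcal L(\hat z)\le|\langle v,\Delta\rangle|+\alpha\|\Delta\|+\omega.$$

*Then $\mathbb E[\|\Delta\|\mathbf 1_{\mathcal A}]\le C\Lambda\alpha+\omega/\alpha$. The same holds for noise $\mathcal N(0,2I_n)$.*

A perturbation in a fixed direction $v$ therefore costs $\Lambda^{3/4}\|v\|$, while one that may adapt to the data costs $\Lambda\alpha$. Appendix B gives the proof.

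### 3.2 Recovery error

**Theorem 1 (Nonlinear recovery within and beyond a Fisher subspace).**

**(i) Restricted simulator.** *The MLE $\hat z$ is almost surely unique, and*

$$\mathbb E\|\hat a-a^\star\|^2\le\underbrace{\|q^\star\|^2}_{\text{truncation}}+\underbrace{C\Lambda/\sigma^2}_{\text{noise}}.$$

**(ii) Restricted surrogate.** *If (3) holds with $\eta\le1/2$, then $\hat z_{\rm nn}$ is almost surely unique, and*

$$\mathbb E\|\hat a_{\rm nn}-\hat a\|\le\frac C\sigma E_{\rm nn},\qquad E_{\rm nn}:=\underbrace{\Lambda^{3/4}\varepsilon}_{\text{forward error}}+\underbrace{\Lambda\sqrt{\Lambda_\eta}\;\eta}_{\text{derivative error}}.\tag{4}$$

**(iii) Full space.** *Assume (3). Let $\tilde a=a_{\rm ref}+V\tilde z+q$, with $\tilde z\in K$ and $V^\top q=0$, be any measurable function of the data. Put $\psi(z)=\mathcal G_{\rm nn}(a_{\rm ref}+Vz+q)-G_{\rm nn}(z)$. Suppose that constants $\chi_0,\chi_1,\omega\ge0$ satisfy $\eta+\chi_1\le1/2$ and, almost surely,*

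$$\|\psi(z^\star)\|\le\chi_0,\qquad[\psi]\le\chi_1,\qquad \tfrac12\|\mathcal G_{\rm nn}(\tilde a)-y\|^2\le\min_K\tfrac12\|G_{\rm nn}+\psi-y\|^2+\omega.$$

*Then $\|\tilde a-a^\star\|^2\le\|q-q^\star\|^2+(\|\hat z-z^\star\|+\|\tilde z-\hat z\|)^2$, and*

$$\mathbb E\|\tilde z-\hat z\|\le\frac C\sigma\Big(E_{\rm nn}+\underbrace{\Lambda\big(\chi_0+\chi_1\sqrt{n+b^2}\big)}_{\text{cross-coupling}}+\underbrace{\sqrt{\Lambda\omega}}_{\text{optimization error}}\Big).\tag{5}$$

Appendix C gives the proof. The condition number enters only through a logarithm, and the forward error is needed at a single point. In (1), $\mathbb E\varepsilon_{\rm sim}^2=b^2+n-r$. Its counterpart $\Lambda_\eta$ stops growing once $n$ exceeds $r\log(3\kappa/\eta)$.

The first moment in (4) cannot be replaced by a higher one. Take $K=\{0,1\}$, $G(z)=z$ and $G_{\rm nn}(z)=z+\varepsilon$. The estimates differ by $1$ with probability of order $\varepsilon$, so their $L^p$ distance has order $\varepsilon^{1/p}$.

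### 3.3 Sharpness of the forward and derivative terms

The prefactors $\Lambda^{3/4}$ and $\Lambda$ in (4) have no counterpart in (1). They are necessary even for smooth, unconstrained problems whose Fisher matrices are uniformly well conditioned.

**Theorem 2 (Matching lower bound).** *There are universal $r_0,c>0$ such that the following holds. Let $r\ge r_0$, $n\ge2r$, $0\le\varepsilon\le r^{-3/4}$ and $0<\eta\le r^{-2}$. There are $C^\infty$ maps $G,G_{\rm nn}:\mathbb R^r\to\mathbb R^n$ satisfying (2) and (3), with $\sigma=1$, $\kappa=43$ and $b=0$, for which*

$$\mathbb E\|\hat z_{\rm nn}-\hat z\|\ge c\Big(r^{3/4}\varepsilon+r\eta\sqrt{\min\{n,\ r\log(1/\eta)\}}\Big).$$

In this range the right side equals $E_{\rm nn}$ up to a universal factor. Theorems 1 and 2 thus determine the worst-case expected error. Appendix D constructs the examples.

### 3.4 Fixed data and the affine case

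For fixed $y$, stability depends on how well the best fit is separated from its competitors. For a bi-Lipschitz map $F:K\to\mathbb R^n$ with least-squares minimizer $z_F$, let $\gamma(F)$ be the largest $\gamma\in[0,1]$ such that

$$\|F(z)-y\|^2-\|F(z_F)-y\|^2\ge\gamma\|F(z)-F(z_F)\|^2\qquad(z\in K).$$

If $F(K)$ is convex, then $\gamma(F)=1$.

**Proposition 2 (Fixed-data recovery).** *Suppose $\gamma:=\gamma(G)>0$ and $[F-G]\le\eta<1$. Put $\varepsilon_{\rm sim}=\|y-G(\hat z)\|$ and*

$$H=\frac2{\gamma+\min\{\gamma,\gamma(F)\}},\qquad \varepsilon_F=\sup_{z\ne\hat z}\frac{|\langle F(\hat z)-G(\hat z),F(z)-F(\hat z)\rangle|}{\|F(z)-F(\hat z)\|}.$$

*If $z$ minimizes $\frac12\|F-y\|^2$ over $K$ to within $\omega$, then*

$$\|z-\hat z\|\le\frac{H(\varepsilon_F+\eta\,\varepsilon_{\rm sim})+\sqrt{2H\omega}}{(1-\eta)\sigma}.$$

For affine maps on $\mathbb R^r$, we have $H=1$. Taking $F=G_{\rm nn}$ gives (1) with $\delta_r^2$ improved to $\delta_r\sqrt{\lambda_r}$, the form familiar from Wedin (1973). Appendix E proves the proposition and also derives the affine full-space bound from it.

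## 4 Related work

The three-part error decomposition is due to Park et al. (2026). Their Appendix M extends it locally under strong convexity. Yao et al. (2026) bound the true gradient at surrogate stationary points, and obtain parameter bounds for strongly convex objectives. Gai et al. (2026) analyze surrogate Landweber iteration under a tangential cone condition. Those results cover stationary points or iterates under restrictions on the nonlinearity. Theorem 1 covers global and near-global minimizers under (2) alone. Its part (i) is a standard least-squares estimate (van de Geer, 2000).

The principle that a random linear term stabilizes nonconvex minimizers comes from online learning (Agarwal et al., 2019; Suggala & Netrapalli, 2020). Analyzing this through the optimal value of the perturbed problem is also known (Abernethy et al., 2014; Hazan, Lemma 14.3). The case $v=0$ of Proposition 1 is a localized argument of that type.

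Inversion needs two further steps. The surrogate's loss error depends on the same noise that provides the stability, which we handle by chaining. The forward error has a fixed direction, which we exploit by anisotropic smoothing. To our knowledge, the rate (4) and its lower bound are new. The lower bound uses the classical parity decoding rule for lattices (Conway & Sloane, 1982).

## 5 Discussion and conclusion

Forward error and retained derivative error control the expected discrepancy between surrogate and simulator MLEs for every bi-Lipschitz restricted model. Without convexity, the worst-case cost is polynomial in the rank, and Theorem 2 identifies that cost.

**Limitations.** The derivative error is a supremum over $K$, which an empirical training loss does not certify. The optimization error is an objective gap, so the bounds do not show that gradient descent avoids poor local minima. Sharpness is proved for (4) in the range of Theorem 2. We do not claim it for the dependence on $\kappa$ and $b$, or for the extra terms in (5).

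## A Notation and Gaussian suprema

Put $M=G(K)$, $x^\star=G(z^\star)$, $\hat x=G(\hat z)$ and $m=\mathcal G(a^\star)$. We identify maps on $K$ with maps on $M$, so that $[f]$ is an ordinary Lipschitz constant.

Both $M$ and $G_{\rm nn}(K)$ are bi-Lipschitz images of a closed set, hence closed. Almost every point of $\mathbb R^n$ has a unique nearest point in a given closed set. This gives the existence and uniqueness claims in Theorem 1.

For $f:M\to\mathbb R^n$, define

$$U_f(\zeta)=\sup_{x\in M}\Big\{\langle\zeta,f(x)-f(x^\star)\rangle-\tfrac1{16}\|x-x^\star\|^2\Big\}.$$

If $[f]\le2$, then $0\le U_f(\zeta)\le16\|\zeta\|^2$.

**Lemma 1.** *Let $\zeta$ be centered Gaussian with covariance at most $4I_n$. Fix $f$ with $[f]\le2$, and fix $t\ge0$, $R>0$ and $\eta\in(0,1]$. Each of the following holds with probability at least $1-e^{-t}$.*

*(a) $U_f(\zeta)\le C(\Lambda+t)$.*

*(b) For all $x,x'\in M\cap B(x^\star,R)$,*
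$$\langle\zeta,f(x)-f(x')\rangle\le C\sqrt{\Lambda_\eta+t}\,\big(\|x-x'\|+\eta R\big).$$

*Proof.* We use two facts about centered Gaussian processes (Boucheron et al., 2013, Corollary 13.2 and Theorem 5.8). The expected supremum of the increments is at most $C\int\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering number in the canonical metric. A supremum exceeds its mean by more than $\nu\sqrt{2s}$ with probability at most $e^{-s}$, where $\nu^2$ is the largest variance.

By (2) and a volume comparison, $M\cap B(x_1,R)$ has a $u$-net of size at most $(3\kappa R/u)^r$ for $x_1\in M$ and $u\le R$. The two facts bound the supremum below by $CR\sqrt{r\log(3\kappa)+s}$. Cauchy–Schwarz and the tail of $\|\zeta\|$ bound it by $CR\sqrt{n+s}$. Using the smaller bound, with probability at least $1-e^{-s}$,

$$\sup_{x\in M\cap B(x_1,R)}|\langle\zeta,f(x)-f(x_1)\rangle|\le CR\sqrt{\Lambda+s}.\tag{6}$$

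For (a), apply (6) at $x^\star$ with $R_j=2^j\sqrt{\Lambda+t}$ and $s=t+j+1$, for all $j\ge0$. The failure probabilities sum to less than $e^{-t}$. The ball of radius $R_0$ contributes at most $C(\Lambda+t)$ to $U_f$. The shell between $R_{j-1}$ and $R_j$ contributes at most
$$(\Lambda+t)\big(C2^j\sqrt{j+2}-4^j/64\big),$$
and the second factor is bounded above uniformly in $j$.

For (b), Cauchy–Schwarz suffices if $n\le r\log(3\kappa/\eta)$. Otherwise take an $\eta R$-net with at most $e^{\Lambda_\eta}$ points. By a union bound, with probability at least $1-e^{-t}$, two statements hold:

- Every pair $p,p'$ of net points has increment at most $C\sqrt{\Lambda_\eta+t}\,\|p-p'\|$.
- At every net point, (6) holds with radius $\eta R$ and $s=\Lambda_\eta+t+1$.

Passing from $x$ and $x'$ to their nearest net points proves (b). ∎

We also record a localization inequality. Suppose $x\in M$ satisfies $\frac12\|m+\zeta-x\|^2\le\frac12\|m+\zeta-x^\star\|^2+s$ with $s\ge0$. With $u=x-x^\star$, expansion gives $\frac12\|u\|^2\le\langle\zeta,u\rangle+b\|u\|+s$. Hence

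$$\|x-x^\star\|^2\le C\big(U_{\rm id}(\zeta)+b^2+s\big).\tag{7}$$

## B Proof of Proposition 1

Let the noise be $\zeta\sim\mathcal N(0,\theta^2I)$ with $\theta^2\in\{1,2\}$. Write $d=\|\Delta\|$ and $\ell=\mathcal L(\tilde z)-\mathcal L(\hat z)$. Outcomes with $d\le\omega/\alpha$ contribute at most $\omega/\alpha$. On the remainder $\mathcal A'$ of $\mathcal A$,

$$\ell\le|\langle v,\Delta\rangle|+2\alpha d.$$

If $\alpha>1$, then $\ell\le3\alpha d$ on $\mathcal A'$. Applying (7) to $G(\tilde z)$ and to $\hat x$ gives $d^2\le C(U_{\rm id}+b^2+\alpha d)$. Lemma 1(a) then yields $\mathbb E[d\mathbf 1_{\mathcal A'}]\le C(\sqrt\Lambda+\alpha)\le C\Lambda\alpha$.

Now let $\alpha\le1$, and consider the convex function

$$\phi(\zeta)=\max_{x\in M}\Big\{\langle\zeta,x-x^\star\rangle-\tfrac12\|x-m\|^2\Big\}.$$

It has at most quadratic growth, and its maximizer is the point of $M$ nearest to $m+\zeta$. Testing the maximum at $\hat x$ and at $G(\tilde z)$ gives, for every $w$,

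$$\phi(\zeta+w)\ge\phi(\zeta)+\langle w,\hat x-x^\star\rangle+(\langle w,\Delta\rangle-\ell)_+.$$

Take $w\sim\mathcal N(0,\alpha^2I+vv^\top)$ independent of $\zeta$. Given $\zeta$, the variable $\langle w,\Delta\rangle$ is centered Gaussian with variance $s^2=\alpha^2d^2+\langle v,\Delta\rangle^2$. On $\mathcal A'$ we have $\ell\le3s$, so the last term has conditional mean at least $cs\ge c\alpha d$. Therefore

$$c\alpha\,\mathbb E[d\mathbf 1_{\mathcal A'}]\le\mathbb E\phi(\zeta+w)-\mathbb E\phi(\zeta).\tag{8}$$

Let $g\sim\mathcal N(0,I)$, and let $P$ be the projector onto the span of $v$. The vector $\zeta+w$ has the law of
$$\zeta'=(\theta+t_1)g+t_2Pg,\qquad 0\le t_1\le\alpha^2/2,\quad 0\le t_2\le\|v\|^2/2.$$
Its covariance is at most $4I$. Let $x^\star+u$ be the maximizer for $\zeta'$. By (7) and Lemma 1(a), $\mathbb E\|u\|^2\le C\Lambda$. Since $u$ is a subgradient of $\phi$ at $\zeta'$,

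$$\phi(\zeta')-\phi(\theta g)\le t_1\langle g,u\rangle+t_2\langle Pg,u\rangle\le t_1\big(U_{\rm id}(g)+\tfrac1{16}\|u\|^2\big)+t_2\|Pg\|\|u\|.$$

As $\mathbb E\|Pg\|^2\le1$, the right side of (8) is at most $C(\alpha^2\Lambda+\|v\|^2\sqrt\Lambda)\le C\alpha^2\Lambda$. Dividing by $\alpha$ completes the proof. ∎

## C Proof of the recovery theorem

**Part (i).** Orthogonality gives $\|\hat a-a^\star\|^2=\|q^\star\|^2+\|\hat z-z^\star\|^2$. Apply (2), then (7) with $s=0$, then Lemma 1(a).

**Part (ii).** This is part (iii) with $q=0$ and $\chi_0=\chi_1=\omega=0$.

**Part (iii).** The first inequality follows from orthogonality and the triangle inequality. Let $B$ be the sum in parentheses in (5), and put

$$e=G_{\rm nn}-G,\quad v=e(x^\star),\quad p=e+\psi,\quad \eta'=\eta+\chi_1,\quad x=G(\tilde z),\quad \Delta=x-\hat x,\quad d=\|\Delta\|.$$

By (2), it suffices to show $\mathbb Ed\le CB$. For any $x'\in M$, write $f=p(x)-p(x')$. Near-optimality of $\tilde z$ gives

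$$\tfrac12\|x-x'+f\|^2\le\langle y-x'-p(x'),\,x-x'+f\rangle+\omega,\qquad\|f\|\le\eta'\|x-x'\|.\tag{9}$$

*Step 1: localization.* Take $x'=x^\star$ and $u=x-x^\star$. Since $\eta'\le1/2$,

$$\tfrac18\|u\|^2\le\langle\xi,u+e(x)-e(x^\star)\rangle+\big(\chi_1\|\xi\|+\tfrac32(b+\varepsilon+\chi_0)\big)\|u\|+\omega.$$

The inner product is at most $U_{{\rm id}+e}(\xi)+\|u\|^2/16$. Together with (7), this gives $\|x-x^\star\|+\|\hat x-x^\star\|\le CW$, where

$$W=\sqrt{U_{\rm id}(\xi)}+\sqrt{U_{{\rm id}+e}(\xi)}+b+\varepsilon+\chi_0+\chi_1\|\xi\|+\sqrt\omega.$$

Thus $\mathbb Ed\le C(\sqrt\Lambda+B)$, which settles the case $B\ge\sqrt\Lambda$. Assume now that $B<\sqrt\Lambda$. Then $\varepsilon$, $\chi_0$, $\chi_1\sqrt n$ and $\omega$ are all at most $1$, and $\mathbb Ed^2\le C\Lambda$.

*Step 2: the simulator's loss gap.* Put $\ell=\mathcal L(\tilde z)-\mathcal L(\hat z)=d^2/2-\langle y-\hat x,\Delta\rangle$. Taking $x'=\hat x$ in (9) gives

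$$\ell\le\tfrac12\big(d^2-\|\Delta+f\|^2\big)+\langle y-\hat x,f\rangle-\langle p(\hat x),\Delta+f\rangle+\omega.$$

The first term is at most $\eta'd^2$. The second is at most
$$\langle\xi,e(x)-e(\hat x)\rangle+\chi_1\|\xi\|d+\eta'\big(b+\|\hat x-x^\star\|\big)d.$$
Since $\|p(\hat x)-v\|\le\chi_0+\eta'\|\hat x-x^\star\|$, the third is at most
$$|\langle v,\Delta\rangle|+\varepsilon\eta'd+\tfrac32\big(\chi_0+\eta'\|\hat x-x^\star\|\big)d.$$
Combining these with Step 1,

$$\ell\le|\langle v,\Delta\rangle|+\langle\xi,e(x)-e(\hat x)\rangle+C\big(\eta'W+\chi_0+\chi_1\|\xi\|\big)d+\omega.\tag{10}$$

*Step 3: averaging.* For a large universal constant $C_1\ge1$, set

$$\alpha=\frac{C_1B}{\Lambda}=C_1\Big(\Lambda^{-1/4}\varepsilon+\eta\sqrt{\Lambda_\eta}+\chi_0+\chi_1\sqrt{n+b^2}+\sqrt{\omega/\Lambda}\Big).$$

This value is admissible in Proposition 1, and $\omega/\alpha\le B$.

Suppose first that $n\ge\log(1/\eta)$. Put $t=2\log(1/\eta)$, so that $t\le2\min\{n,\Lambda_\eta\}$. By Lemma 1, outside an event of probability at most $4\eta^2$, the following hold:

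- $\|\xi\|\le C\sqrt n$ and $W\le C\sqrt{\Lambda_\eta}$. Hence $x,\hat x\in B(x^\star,R)$ for a deterministic $R=C\sqrt{\Lambda_\eta}$.
- Lemma 1(b) holds for the fixed map $e/\eta$ and this $R$.

Since $\Lambda_\eta\le n+b^2$, inequality (10) then gives
$$\ell\le|\langle v,\Delta\rangle|+\alpha d+(\omega+\alpha\eta R).$$
By Proposition 1, these outcomes contribute at most $C\Lambda\alpha+\omega/\alpha+\eta R\le CB$ to $\mathbb Ed$. The exceptional event contributes at most $2\eta(\mathbb Ed^2)^{1/2}\le CB$.

Suppose next that $n<\log(1/\eta)$, so that $\Lambda_\eta=b^2+n$. We always have $W\le C(\|\xi\|+b+1)$ and $\langle\xi,e(x)-e(\hat x)\rangle\le\eta\|\xi\|d$. Define

$$S_0=\{\|\xi\|\le2\sqrt n\},\qquad S_j=\{2^j\sqrt n<\|\xi\|\le2^{j+1}\sqrt n\}\quad(j\ge1).$$

On $S_j$, inequality (10) gives $\ell\le|\langle v,\Delta\rangle|+2^j\alpha d+\omega$. For $j\ge1$, the density ratio of $\mathcal N(0,I)$ to $\mathcal N(0,2I)$ on $S_j$ is
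$$2^{n/2}e^{-\|\xi\|^2/4}\le e^{-4^{j-1}/2}.$$
Apply Proposition 1 with covariance $I$ on $S_0$, and with covariance $2I$ on the other shells. This yields

$$\mathbb Ed\le CB\Big(1+\sum_{j\ge1}2^je^{-4^{j-1}/2}\Big)\le CB.\qquad∎$$

## D Proof of the lower bound

Take $V=I_r$, $a^\star=a_{\rm ref}=0$ and $k=\lfloor r/5\rfloor$, with $r$ large. It suffices to attain each term of Theorem 2 separately. We build the examples on closed subsets, and Lemma 2 converts them into smooth unconstrained models.

### D.1 Removing the constraints

Let $K_0\subset\mathbb R^p$ be closed, with $0\in K_0$ and $p\le2k+1$. Let $N\ge1$ be an integer with $kN\le n-r-1$. Suppose that $g,e:K_0\to\mathbb R^{kN}$ are $N^{-1/2}$-Lipschitz and bounded by $\sqrt{k/N}$. Suppose also that $e$ is $\eta$-Lipschitz with $e(0)=0$, and let $v\in\mathbb R^p$ satisfy $\|v\|\le\varepsilon$. For independent standard Gaussian vectors $\xi',\xi''$, let $z^\pm$ minimize

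$$\Phi_\pm(z)=\tfrac12\|z\pm v-\xi'\|^2+\tfrac12\|g(z)\pm e(z)-g(0)-\xi''\|^2$$

over $K_0$. These minimizers are almost surely unique.

**Lemma 2.** *Fix $c_1>0$. If $r$ is large enough in terms of $c_1$, and $\mathbb P(\|z^+-z^-\|\ge h)\ge c_1$, then there are smooth maps in the class of Theorem 2 with $\mathbb E\|\hat z_{\rm nn}-\hat z\|\ge c_1h/4$.*

*Proof.* By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends with the same constant. Extend $g$ and $e$ to $\mathbb R^p$, and project their values onto the ball of radius $\sqrt{k/N}$. For $(z,u)\in\mathbb R^p\times\mathbb R^{r-p}$, define

$$G(z,u)=\big(z,\ g(z),\ u,\ \|u\|+40\operatorname{dist}(z,K_0)\big),\qquad G_\pm=G\pm(v,e(z),0,0),$$

padded with zeros to length $n$. Then (2) holds with $\sigma=1$ and $\kappa=43$, and both maps $G_\pm$ satisfy (3).

Call the four noise blocks $\xi',\xi'',\xi^u,\xi_0$. With probability tending to one as $r\to\infty$, uniformly in $N$,

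$$\|\xi'\|\le2\sqrt k,\qquad\|\xi''\|\le2\sqrt{kN},\qquad\|\xi^u\|-|\xi_0|\ge\sqrt k.$$

Work on this event. Put $\tau=\operatorname{dist}(z,K_0)$ and $\varrho=\|\xi^u\|-\xi_0\ge\sqrt k$. The last two blocks contribute at least
$$(\varrho+40\tau)^2/4\ge\varrho^2/4+20\tau\sqrt k$$
to the loss. When $\tau=0$, their minimum over $u$ equals $\varrho^2/4$. So any minimizer $(z,u)$ for $G_\pm$ satisfies

$$\Phi_\pm(z)+20\tau\sqrt k\le\Phi_\pm(z_0)\qquad(z_0\in K_0).\tag{11}$$

The second term of $\Phi_\pm$ is at least $\frac12\|\xi''\|^2-6k$. It is also $10\sqrt k$-Lipschitz, since its residual has norm at most $5\sqrt{kN}$. Taking $z_0=0$ in (11) gives $\|z\pm v-\xi'\|\le5\sqrt k$, and hence $\tau\le\|z\|\le8\sqrt k$. Taking $z_0$ nearest to $z$ now gives

$$20\tau\sqrt k\le\tau\big(5\sqrt k+\tau/2+10\sqrt k\big)\le19\tau\sqrt k.$$

Thus $\tau=0$ and $z=z^\pm$. For large $r$, the MLEs for $G_+$ and $G_-$ therefore have expected distance at least $3c_1h/4$.

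Finally, convolve $G$ and $e$ with a symmetric mollifier, and subtract from the mollified $e$ its value at $0$. The blocks $z$ and $u$ are unchanged and Lipschitz constants do not increase, so (2) and (3) persist. As the mollifier shrinks, the maps converge uniformly. By coercivity and almost sure uniqueness, the minimizers converge almost surely. Fatou's lemma gives a smooth pair with expected distance at least $c_1h/2$. By the triangle inequality, one of the two has expected distance at least $c_1h/4$ from the simulator MLE. ∎

### D.2 Near ties in a lattice

Let $0<h\le1$. Call $w\in h\mathbb Z^k$ even or odd according to the parity of $\sum_iw_i/h$. For $\xi^w\sim\mathcal N(0,I_k)$, let $D_j$ be half its squared distance to the points with the parity of $j$.

The cheapest way to change the parity of the nearest lattice point is to round one coordinate the other way. Therefore

$$|D_0-D_1|=h\min_i\operatorname{dist}\big(\xi^w_i,\ h(\mathbb Z+\tfrac12)\big).$$

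At least $1/h$ points of $h(\mathbb Z+\frac12)$ lie in $[-1,1]$. So each of the $k$ independent distances is below $h/k$ with probability at least $c/k$, and

$$\mathbb P\big(|D_0-D_1|<h^2/k\big)\ge c.\tag{12}$$

### D.3 The forward term

Let $\varepsilon>0$, and put

$$R=\sqrt k,\quad h=k^{3/4}\varepsilon,\quad J=\lfloor1/(4\varepsilon)\rfloor,\quad s_j=2R\varepsilon j,\quad\rho(s)=R-\sqrt{R^2-s^2}.$$

Then $h\le1$, and $|s_j|\le R/2$ for $|j|\le J$. On $[-R/2,R/2]$ we have $|\rho'|\le1$, $\rho''\ge1/R$ and $s^2+\rho^2=2R\rho$. Define

$$K_0=\big\{(s_j,x,w):\ |j|\le J,\ x\in\mathbb R^k,\ \|x\|=\rho(s_j),\ w\in h\mathbb Z^k\text{ has the parity of }j\big\}.$$

Take $N=1$, $g=e=0$ and $v=(\varepsilon/2,0,\dots,0)$. Write $\xi'=(\xi_1,\xi^x,\xi^w)$. Then $z^\pm$ is the point of $K_0$ nearest to $(t,\xi^x,\xi^w)$ for $t=\xi_1\mp\varepsilon/2$. Up to a term independent of $j$, the least loss at level $j$ is

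$$f_j-ts_j,\qquad f_j=\lambda\rho(s_j)+D_j,\qquad\lambda=R-\|\xi^x\|.$$

By the central limit theorem, $\mathbb P(1\le\lambda\le2)\ge c$. By independence and (12), with probability at least $c$ we have both $1\le\lambda\le2$ and $|D_0-D_1|<h^2/k=R\varepsilon^2$. On this event, the slopes $t_j=(f_{j+1}-f_j)/(2R\varepsilon)$, for $-J\le j<J$, satisfy

$$|t_j|\le3,\qquad t_j-t_{j-1}\ge\frac{4R\varepsilon^2-2R\varepsilon^2}{2R\varepsilon}=\varepsilon.$$

The optimal level thus changes from $j$ to $j+1$ exactly when $t$ crosses $t_j$. If $|\xi_1-t_j|<\varepsilon/2$, then $z^+$ and $z^-$ lie at consecutive levels. Their $w$-components have opposite parity, so $\|z^+-z^-\|\ge h$.

These $2J$ intervals for $\xi_1$ are disjoint, lie in $[-4,4]$, and have total length $2J\varepsilon\ge1/4$. They are independent of $\xi_1$. Hence $\mathbb P(\|z^+-z^-\|\ge h)\ge c$, and Lemma 2 gives the lower bound $cr^{3/4}\varepsilon$.

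### D.4 The derivative term

In this example the simulator's fit selects a sign vector correlated with $kN$ noise coordinates. The surrogate error uses that correlation to favor one parity. Put

$$N=\Big\lfloor\min\Big\{\frac nr,\ \frac14\log_8\frac1\eta\Big\}\Big\rfloor,\qquad h=\frac{\eta k\sqrt{kN}}4,\qquad\beta=\frac h{4N},\qquad a=\frac{\eta h}{2\sqrt{kN}}.$$

For large $r$ we have $N\ge1$, $kN\le n-r-1$, $\eta\le N^{-1/2}$ and $a\le\beta/2$. Since $4^N\sqrt N\le\eta^{-1/4}$ and $k^{3/2}\le\eta^{-3/4}/11$, we also have

$$4^Nh\le1/32.\tag{13}$$

Let $K_0=h\mathbb Z^k\times h\mathbb Z^k$, with points $(s,w)$. Enumerate $\{\pm1\}^N$ by the residues modulo $2^N$. Let $\Theta(s)\in\{\pm1\}^{kN}$ have as its $i$th block the pattern numbered $s_i/h$. Define

$$g(s,w)=\beta\,\Theta(s),\qquad e(s,w)=a\,\Theta(s)\,\mathbf 1\{w\text{ odd}\}.$$

The map $\Theta$ is $2\sqrt N/h$-Lipschitz. Also $\|e\|\le\eta h/2$, and distinct points of $K_0$ are at least $h$ apart, so $e$ is $\eta$-Lipschitz. The conditions of Section D.1 follow.

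Write $\xi'=(\xi^s,\xi^w)$ and $y''=g(0)+\xi''$, and define

$$\Psi(t)=\min_{s\in h\mathbb Z^k}\Big\{\tfrac12\|s-\xi^s\|^2-t\langle\Theta(s),y''\rangle\Big\}+\tfrac12t^2kN.$$

Up to a common constant, the minimum of $\Phi_\pm$ is $D_0+\Psi(\beta)$ over even $w$, and $D_1+\Psi(\beta\pm a)$ over odd $w$.

Since $\sqrt{2/\pi}>3/4$, with probability tending to one we have $\|\xi''\|_1\ge\frac34kN$. Then $\|y''\|_1\ge(\frac34-\beta)kN$. Work on this event.

Fix $t\in\{\beta-a,\beta\}$, and let $s_t$ attain $\Psi(t)$. There is a lattice point $s^\circ$ with $\Theta(s^\circ)=\operatorname{sign}y''$ and $|s_i^\circ-\xi_i^s|\le2^Nh$ for all $i$. Comparing $s_t$ with $s^\circ$, and using $t\ge\beta/2$ and (13),

$$\langle\Theta(s_t),y''\rangle\ge\|y''\|_1-\frac{k4^Nh^2}{2t}\ge\Big(\frac58-\beta\Big)kN.$$

Using $s_t$ as a candidate for $\Psi(t+a)$ then gives

$$\Psi(t)-\Psi(t+a)\ge akN\Big(\frac58-\beta-t-\frac a2\Big)\ge\frac{akN}2=\frac{h^2}k.$$

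If also $|D_0-D_1|<h^2/k$, then $z^+$ has odd $w$ and $z^-$ has even $w$. By (12), $\mathbb P(\|z^+-z^-\|\ge h)\ge c$. Since $h\ge cr\eta\sqrt{\min\{n,\ r\log(1/\eta)\}}$, Lemma 2 completes the proof of Theorem 2. ∎

## E Proof of Proposition 2

Assume $z\ne\hat z$. Put $\Delta=G(z)-G(\hat z)$, $\Delta'=F(z)-F(\hat z)$, $d=\|\Delta'\|$ and $\mu=d/\|\Delta\|$. Expanding both squares shows that

$$\|\Delta'-\mu^2\Delta\|=\mu\|\Delta'-\Delta\|\le\eta d.$$

The definition of $\gamma$ gives $\langle y-G(\hat z),\Delta\rangle\le(1-\gamma)\|\Delta\|^2/2$. Consequently,

$$\langle y-G(\hat z),\Delta'\rangle\le(1-\gamma)d^2/2+\eta\,\varepsilon_{\rm sim}d.$$

With $\mathcal L_F=\frac12\|F-y\|^2$ and $E=\varepsilon_F+\eta\varepsilon_{\rm sim}$, it follows that

$$\mathcal L_F(z)-\mathcal L_F(\hat z)=d^2/2-\langle y-F(\hat z),\Delta'\rangle\ge\gamma d^2/2-Ed.\tag{14}$$

Let $\gamma'=\min\{\gamma,\gamma(F)\}$, $Y=d\sqrt{\gamma'/2}$ and $A=\mathcal L_F(\hat z)-\min\mathcal L_F$. Growth around $z_F$ and the triangle inequality give $Y\le\sqrt A+\sqrt\omega$. The left side of (14) is at most $\omega-A$. Therefore

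$$\frac{d^2}H=\frac{\gamma d^2}2+Y^2\le Ed+\omega+Y^2-(Y-\sqrt\omega)_+^2\le Ed+2\sqrt\omega\,\max\{Y,\sqrt\omega\}.$$

Since $\gamma'\le\gamma$, we have $Y\le d/\sqrt{2H}$. If $d>\sqrt{2H\omega}$, then also $\sqrt\omega<d/\sqrt{2H}$, and the display gives $d\le HE+\sqrt{2H\omega}$. Otherwise this bound is immediate. Finally, $d\ge(1-\eta)\sigma\|z-\hat z\|$. ∎

**The affine full-space bound.** Let both maps be affine and $K=\mathbb R^r$. Let $J_{\rm nn}$ be the Jacobian of $\mathcal G_{\rm nn}$, and put $T=J_{\rm nn}V$. For $\tilde a=a_{\rm ref}+V\tilde z+q$, apply the proposition to

$$F=G_{\rm nn}+(I-TT^\dagger)J_{\rm nn}q,\qquad z=\tilde z+T^\dagger J_{\rm nn}q.$$

Then $F(z)=\mathcal G_{\rm nn}(\tilde a)$. The vector added to $G_{\rm nn}$ is orthogonal to the range of $T$, so $\varepsilon_F\le\varepsilon_{\rm forward}$. With $g_{\rm F}=\|T^\top(\mathcal G_{\rm nn}(\tilde a)-y)\|$, one may take $2\omega=g_{\rm F}^2/\delta_r^2$. Hence

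$$\|\tilde z-\hat z\|\le\frac{\varepsilon_{\rm forward}}{\delta_r}+\frac{\varepsilon_{\rm Fisher}\,\varepsilon_{\rm sim}}{\delta_r\sqrt{\lambda_r}}+\|T^\dagger J_{\rm nn}q\|+\frac{g_{\rm F}}{\delta_r^2}.$$

Together with the orthogonal decomposition of $\tilde a-a^\star$, this implies Theorem 1(iii) of Park et al. (2026).
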